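\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Closed Forms for Power-Utility Consumption with Default}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the optimal consumption from a defaultable cash flow has a closed form under power utility. We assume constant coefficients, a constant intensity and a partial loss at default, and we leave out the one terminal weight, if any, that makes the post-default consumption rate constant. For a deterministic weight and any risk aversion other than $1$, the pre-default rate cannot be expressed by algebraic operations, quadratures and solutions of linear differential equations. For rational risk aversion, it does not satisfy an implicit Liouvillian equation either. If the weight may depend on whether default has occurred, exactly one exceptional family appears. It has risk aversion $2$ and loss fraction $\sqrt3/2$.
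\end{abstract}

\paragraph{Keywords:}
Optimal consumption, Default, Power utility, Closed-form solution, Invariant algebraic curve.

\section{Introduction}

In this paper we ask whether the optimal consumption from a cash flow with default can be written in closed form when the utility is not logarithmic. The cash flow is
\begin{equation}\label{eq:X}
dX_t=X_{t-}\big[(\alpha-c_t)dt+\rho\,dW_t+\mu\,dM_t\big];\quad X_0>0,
\end{equation}
where $W$ is a Brownian motion, $M$ is the compensated default indicator and $c$ is the consumption rate. The agent draws utility from consumption on $[0,T]$ and, with a weight $\theta$, from $X_T$.

Bachir Cherif, Agram and Dahl \cite{BAD} pose this problem for general utilities as an application of their maximum principles. In order to obtain a formula they specialise to the logarithm, and find $\hat c_t=1/(E[\theta|\mathcal G_t]+T-t)$. Without default such a restriction is unnecessary, since the rate of Merton \cite{Merton} is elementary for every power utility. We show that a single default changes this.

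More precisely, let the coefficients and the intensity be constant, let $-1<\mu<0$, and let the relative risk aversion be $R\neq1$. Let $\theta=\theta_1$ if default has occurred by time $T$, and $\theta=\theta_0$ otherwise. We leave out the one value of $\theta_1$, if any, for which the post-default rate is constant. Then the optimal pre-default rate can be expressed by algebraic operations, quadratures and solutions of linear differential equations only in one exceptional family, which has
\[
R=2,\qquad \mu=-\sqrt3/2,\qquad \theta_0>\theta_1.
\]
In that family we give the formula. For rational $R$, no further cases arise from implicit equations built by quadratures. There is no genericity assumption on the market parameters.

Related control problems have been treated by several authors.\\
Lim and Quenez \cite{LQ} characterise the value of power utility from terminal wealth in a default model by a backward SDE. Capponi and Figueroa-L\'opez \cite{CF} obtain closed forms with default and regime switching for logarithmic utility. Ocejo \cite{Ocejo} obtains them with regime switching for power utility from terminal wealth, where the equations are linear. In the present problem, consumption makes them nonlinear.\\
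Hu, Shi and Xu \cite{HSX} and Sun, Wang and Yan \cite{SWY} include consumption, in models with regime switching and, in the second paper, default contagion. They describe the optimum through nonlinear backward SDEs or ODEs and prove that these have solutions. Our question is whether the solution has a formula. To our knowledge this has not been decided even for one default.

On the algebraic side, we use the reduction theorems of Singer \cite{Singer} and of Kumbhakar, Roy and Srinivasan \cite{KRS}. They turn the question into one about Riccati equations, integrating factors and algebraic solutions. They give no bound on the degrees of these objects, and our main work is to treat all degrees and all parameters at once. For $R=2$ and $R=1/2$ our equation is an Abel equation; for known integrable classes of these, see Cheb-Terrab and Roche \cite{CR}. Finding algebraic solutions from their Puiseux expansions is an established method, see e.g.\ Demina \cite{Demina}. We combine it with a sign property of one particular expansion. The residue argument for irrational $R$ follows the ideas of Ax \cite{Ax} and Rosenlicht \cite{Rosenlicht}.

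The paper has the following structure:
\begin{itemize}
\item Section 2 fixes the model and the meaning of a closed form.
\item Section 3 finds the closed-form solutions of the Euler equation with default.
\item Section 4 applies this to the consumption problem.
\end{itemize}

\section{Framework}

Let $(\Omega,\mathcal G,P)$ carry a Brownian motion $W$ and a default time $\tau$. Put $H_t=\mathbf 1_{\tau\le t}$, and let $\mathbb G=(\mathcal G_t)$ be the augmented filtration of $W$ and $H$. As in \cite{BAD}, $W$ is a $\mathbb G$-Brownian motion. The intensity is a constant $\lambda>0$ until default, so that $M_t=H_t-\lambda(t\wedge\tau)$ is a $\mathbb G$-martingale.

We write $s=T-t$ for the remaining time, and a dot for $d/ds$. For a real analytic function $r(s)$ on an interval, we use two notions of closed form.

\begin{itemize}
\item The function $r$ is \emph{explicit} if, on some disc centred in the interval, it belongs to the last member of a finite tower $\C(s)=E_0\subset E_1\subset\cdots$ of fields of meromorphic functions in which every step is a Picard--Vessiot extension. This means that $E_{i+1}$ is generated over $E_i$ by a fundamental system of solutions of a linear differential equation with coefficients in $E_i$, together with their derivatives.

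The class is closed under algebraic operations, exponentials and primitives. It is also closed under composition with Bessel, hypergeometric and similar functions.

\item The function $r$ is \emph{implicitly Liouvillian} if $\Phi(s,r(s))=0$ near some point, for a nonzero holomorphic Liouvillian function $\Phi$ of two variables. Here $\Phi$ is Liouvillian if it lies in a field obtained from the rational functions by finitely many adjunctions of meromorphic functions $g$ of the following kinds: $g$ is algebraic over the previous field, or both partial derivatives of $g$, or of $\log g$, lie in that field.

This class contains inverses of quadratures and the Lambert function.
\end{itemize}

We will use the following two results.

\begin{theorem}[{\cite[Theorem 1.1(i)]{KRS}}]\label{thm:KRS}
Let $F$ be a differential field with constants $\C$ and algebraic closure $\bar F$, and let $f\in F[Y]$. Suppose that $\dot y=f(y)$ has a solution $y$, transcendental over $F$, in a tower of Picard--Vessiot extensions of $F$. Then some $\psi\in\bar F(y)\setminus\bar F$ satisfies a Riccati equation $\dot\psi=a_0+a_1\psi+a_2\psi^2$ with $a_i\in\bar F$.
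\end{theorem}

The statement in \cite{KRS} also allows a Weierstrass equation. By L\"uroth's theorem this adds nothing here, since $\bar F(y)$ has no subfield of genus one.

\begin{theorem}[{\cite[Theorem 1]{Singer}}]\label{thm:Singer}
Let $f_1,f_2\in\C[x,y]$. Suppose that a nonzero Liouvillian function of $(x,y)$ vanishes along a solution of $\dot x=f_1$, $\dot y=f_2$. Then either the two components of this solution are algebraically dependent, or the system has an integrating factor $\exp\int(U\,dx+V\,dy)$ with $U,V\in\C(x,y)$ and $U_y=V_x$.
\end{theorem}

\section{The Euler Equation with Default}

In this section, we study the system
\begin{equation}\label{eq:sys}
\dot x=x(\nu-x),\qquad \dot r=r\,(B+x-Ar^R-xr).
\end{equation}
In Section 4, $x$ will be the optimal consumption rate after default and $xr$ the optimal rate before default. The following assumption holds throughout.

\begin{assumption}\label{ass}
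$\nu\in\mathbb R$, $R>0$, $A>0$, $B>0$ and $(R-1)(A-B)>0$.
\end{assumption}

\begin{theorem}\label{thm:ode}
Let $(x,r)$ be a positive solution of \eqref{eq:sys} on an interval, with $x$ not constant. Then $r$ is explicit if and only if
\begin{equation}\label{eq:exc}
R=2,\qquad A=4B=-\nu,\qquad (2r-1)^2=\frac{x}{x+6B}.
\end{equation}
If $R$ is rational, then \eqref{eq:exc} is also necessary and sufficient for $r$ to be implicitly Liouvillian.
\end{theorem}

Since $x$ is an elementary function of $s$, condition \eqref{eq:exc} is clearly sufficient. The rest of the section proves necessity. For rational $R$, the idea is that a closed form must be algebraic in $x$, and that the power sums of the conjugates of an algebraic solution can be computed both at $x=0$ and at $x=\infty$. The two computations are almost always incompatible.

\begin{notation}
For rational $R$, write $R=m/n$ in lowest terms and put
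\[
N=\max(m,n),\qquad l=\min(m,n),\qquad k=N-l,\qquad b=(B/A)^{1/m}.
\]
Then $y=r^{1/n}$ solves
\begin{equation}\label{eq:y}
\dot y=f(y),\qquad f(Y):=\frac Yn\,(B+x-AY^m-xY^n).
\end{equation}
We write $f'=\partial f/\partial Y$. The algebraic closure $K$ of $\C(x)$ carries the derivation $x(\nu-x)\,d/dx$, again denoted by a dot. We put $a_*=\infty$ if $R>1$ and $a_*=0$ if $R<1$. Points other than $0,\nu,\infty$ are called ordinary.
\end{notation}

\subsection{Local Solutions}

Let $R$ be rational. We consider formal Puiseux series in $x$ at a point $a\in\C\cup\{\infty\}$. A nonzero series $g$ has order $\sigma$ if its leading term is a multiple of $(x-a)^\sigma$, or of $x^{-\sigma}$ when $a=\infty$. Limits and the symbols $O$, $o$, $\sim$ refer to leading terms. We have
\begin{equation}\label{eq:logder}
\frac{\dot g}{g}=
\begin{cases}
\nu\sigma+o(1)&\text{at }0,\\
-\nu\sigma+o(1)&\text{at }\nu,\\
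\sigma x+o(x)&\text{at }\infty.
\end{cases}
\end{equation}
In particular, $\dot g/g=O(1+x)$ at $0$ and at $\infty$. At an ordinary point, $\dot g/g$ has order $-1$ whenever $\sigma\ne0$.

\begin{lemma}\label{lem:local}
The nonzero Puiseux solutions of \eqref{eq:y} have the following properties.
\begin{enumerate}
\item[$(a)$] At an ordinary point, they have order $0$ or $-1/N$. At $\nu\neq0$, they are bounded.
\item[$(b)$] At $\infty$, a bounded solution has order $1/n$ or tends to an $n$-th root of unity. Each such root is the limit of at most one solution.
\item[$(c)$] At $0$, a bounded solution tends to $0$ or to $b\omega$ with $\omega^m=1$. The limit $0$ requires $\nu>0$. Two distinct solutions with the same limit $b\omega$ require $\nu<0$, and their difference has order $RB/|\nu|$.
\item[$(d)$] Of the points $0$ and $\infty$, only $a_*$ admits unbounded solutions. There are exactly $k$ of them, and they are conjugate. Each such solution $y_*$ satisfies $y_*^{m-n}\sim-x/A$, and $f'(y_*)/(1+x)$ is unbounded.
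\end{enumerate}
\end{lemma}

\dproof
Part $(a)$ and the lists of limits in $(b)$ and $(c)$ follow by comparing leading terms in
\begin{equation}\label{eq:logy}
n\dot y/y=B+x-Ay^m-xy^n .
\end{equation}
The difference $g$ of two solutions $y_1\neq y_2$ satisfies $\dot g/g=(f(y_1)-f(y_2))/(y_1-y_2)$. If both tend to the same root of unity at $\infty$, this is $-x+o(x)$. Then $g$ has order $-1$, which is impossible. If both tend to $b\omega$ at $0$, it is $-RB+o(1)$, so the order $\sigma>0$ of $g$ satisfies $\nu\sigma=-RB$.

For $(d)$, note that \eqref{eq:logy} gives $Ay^m+xy^n=O(1+x)$ at $0$ and at $\infty$. If $y$ is unbounded, the two leading terms on the left must cancel. Hence $y^{m-n}\sim-x/A$, and the point is $a_*$.

Now fix one of the $k$ conjugate roots $\bar y$ of $\bar y^{m-n}=-x/A$, and put $\Theta=x\bar y^n=-A\bar y^m$. Then $(1+x)/\Theta\to0$ at $a_*$. For $y=\bar y(1+h)$, equation \eqref{eq:logy} becomes
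\[
(1+h)^m-(1+h)^n=\frac1\Theta\Big[\frac{n\dot{\bar y}}{\bar y}-B-x+\frac{n\dot h}{1+h}\Big].
\]
The left side is $(m-n)h+O(h^2)$. Solving for the linear term gives a fixed point equation for $h$. Since $\dot g=O((1+x)g)$ for every series $g$, the corresponding map preserves the series of positive order and strictly raises the order of differences. It therefore has exactly one fixed point of positive order, which is a power series in $1/\bar y$. Finally, $f'(y_*)\sim(m-n)\Theta/n$.
\fproof

The contrast between the solutions $0$ and $y_*$ rules out Riccati equations. Let $D$ be the derivation of $K(Y)$ which extends that of $K$ and satisfies $DY=f(Y)$.

\begin{lemma}\label{lem:riccati}
There is no $\psi\in K(Y)\setminus K$ such that $D\psi=\varphi(\psi)$ for a polynomial $\varphi$ over $K$ of degree at most two.
\end{lemma}

\dproof
Suppose that $\psi$ exists, and embed $K$ in the Puiseux series at $a_*$. Replacing $\psi$ by $1/(\psi-c)$ for a suitable $c\in\C$, we may assume that $\psi$ is finite at $Y=0$ and at $Y=y_*$. For $z\in\{0,y_*\}$, expand
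\[
\psi=\psi_z+g_z(Y-z)^{j_z}+\cdots,\qquad g_z\ne0,\quad j_z\ge1 .
\]
Since $z$ solves \eqref{eq:y}, comparing coefficients gives
\[
\dot\psi_z=\varphi(\psi_z),\qquad \varphi'(\psi_z)=j_zf'(z)+\dot g_z/g_z .
\]
As $f'(0)=(B+x)/n$, we get $\varphi'(\psi_0)=O(1+x)$. Either $\psi_{y_*}=\psi_0$, or $\varphi'(\psi_{y_*})+\varphi'(\psi_0)$ is twice the logarithmic derivative of $\psi_{y_*}-\psi_0$. In both cases $\varphi'(\psi_{y_*})=O(1+x)$. Hence $f'(y_*)=O(1+x)$, contrary to Lemma \ref{lem:local}$(d)$.
\fproof

Let $C_j$ be the constant term of the Laurent series $\sum y_*^j$, where the sum runs over the $k$ unbounded solutions at $a_*$. Put
\[
(\eta_0,\eta_1)=
\begin{cases}(1,\,n)&\text{if }R>1,\\ (B/A,\,n\nu/A)&\text{if }R<1,\end{cases}
\qquad \eta=\eta_0+\frac{\eta_1}{k}.
\]

\begin{lemma}\label{lem:sign}
For $1\le j<N$, we have $C_j=0$ unless $l$ divides $j$, and $C_l=-l\eta$. If $\eta_1\ge0$, then $C_{il}$ is real and $C_{il}\le-l\eta^i$ whenever $1\le il<N$.
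\end{lemma}

\dproof
Let $\xi$ be the local coordinate at $a_*$, that is, $\xi=1/x$ if $R>1$ and $\xi=x$ if $R<1$. We use $w=1/y_*$ as a parameter. Then $\xi$ is a power series in $w$ of order $k$. Put $L=(w/\xi)\,d\xi/dw$. Since $C_j$ is the residue of $w^{-j}d\xi/\xi$ at $w=0$, we have $L=k+\sum_{j\ge1}C_jw^j$.

Substituting $\dot y_*/y_*=-\dot\xi/(\xi L)$ in \eqref{eq:logy} gives
\[
-A^{\pm1}\xi w^{-k}=1-w^l(\eta_0+\eta_1/L)+O(w^N),
\]
with the upper sign for $R>1$. Taking logarithmic derivatives, we find
\[
k-L=w\frac{d}{dw}\sum_{i\ge1}\frac{w^{il}}{i}\Big(\eta_0+\frac{\eta_1}{L}\Big)^i+O(w^N).
\]
This determines $C_1,\dots,C_{N-1}$ recursively. It shows that $L$ is a series in $w^l$ modulo $w^N$, and that $C_l=-l\eta$.

Now let $\eta_1\ge0$. If $k-L$ has nonnegative coefficients up to some degree, then so has $1/L-1/k$. By induction, below degree $N$ the coefficients of $k-L$ are at least those of $l\sum_{i\ge1}\eta^iw^{il}$.
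\fproof

\subsection{Algebraic Solutions}

We can now list all algebraic solutions.

\begin{theorem}\label{thm:alg}
Let $R$ be rational. The nonzero solutions $y\in K$ of \eqref{eq:y} are exactly the following:
\begin{enumerate}
\item[$(i)$] $R=2$, $A=4B=-\nu$ and $(2y-1)^2=x/(x+6B)$;
\item[$(ii)$] $R=1/2$, $B=3A=-3\nu$ and $y=-1-A/x$.
\end{enumerate}
\end{theorem}

\dproof
Both are solutions. In $(i)$, with $h=2y-1$, both $\dot h$ and $2f(y)$ equal $-Bh(2+h^2)$. In $(ii)$, both $\dot y$ and $f(y)$ equal $Ay$.

Conversely, let $y\in K$ be a nonzero solution, with conjugates $y_1,\dots,y_d$ over $\C(x)$. At every point, these expand into $d$ distinct Puiseux solutions. Local monodromy preserves their limits and their orders, which has two consequences:
\begin{itemize}
\item the number of conjugates of order $1/j$, or of order $-1/j$, is a multiple of $j$;
\item if exactly $e\ge2$ conjugates share a finite limit, their differences have order at least $1/e$, because each has ramification index at most $e$.
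\end{itemize}

\medskip\noindent\emph{Step 1: The trace identities.}
For $1\le j<N$, put $t_j=\sum_iy_i^j\in\C(x)$. We claim that
\begin{equation}\label{eq:nonzero}
t_1,\dots,t_{N-1}\ \text{ do not all vanish.}
\end{equation}
Indeed, for $\psi=Y^{-d}\prod_i(Y-y_i)$ we have
\[
\frac{D\psi}{\psi}=\sum_i\frac{f(Y)-f(y_i)}{Y-y_i}-d\,\frac{f(Y)}{Y}.
\]
If all the $t_j$ vanished, the right side would not depend on $Y$, contrary to Lemma \ref{lem:riccati}.

Let $S$ be the set of roots of unity which are limits of conjugates at $\infty$, and let $d_\omega$ be the number of conjugates tending to $b\omega$ at $0$. Put
\[
S_j=\sum_{\zeta\in S}\zeta^j,\qquad Q_j=\sum_{\omega^m=1}d_\omega\,\omega^j .
\]
Let $\epsilon=1$ if the unbounded solutions at $a_*$ are among the conjugates, and $\epsilon=0$ otherwise.

By Lemma \ref{lem:local}, $t_j$ has order greater than $-1$ at every point other than $a_*$. Being rational, it has no pole there. So $t_j$ is a polynomial in $x$ if $R>1$, a polynomial in $1/x$ if $R<1$, and a constant if $\epsilon=0$. Computing its constant term at $0$ and at $\infty$, we obtain, for $1\le j<N$,
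\begin{align}
b^jQ_j&=S_j+\epsilon C_j &&\text{if }R>1,\label{eq:tr1}\\
S_j&=b^jQ_j+\epsilon C_j &&\text{if }R<1.\label{eq:tr2}
\end{align}

\medskip\noindent\emph{Step 2: $R>1$ and $R\ne2$.}
Here $b<1$ and $\eta=R/(R-1)$. Let $j=in$ be the largest multiple of $n$ with $j<m$, and put $j'=m-j$. Then $j'\le n\le j$, and $j'<j$ because $R\ne2$. Since $Q_j=\overline{Q_{j'}}$ and $S_j=|S|$, identity \eqref{eq:tr1} gives
\begin{equation}\label{eq:sym}
\big||S|+\epsilon C_j\big|=b^{j-j'}\,|S_{j'}+\epsilon C_{j'}|.
\end{equation}
If $\epsilon=0$, this forces $S=\emptyset$, contrary to \eqref{eq:nonzero}.

Let $\epsilon=1$. As $i\ge R-1$, we have $\eta^i\ge1+i/(R-1)\ge2$. By Lemma \ref{lem:sign}, the left side of \eqref{eq:sym} is at least $2n-|S|>0$. If $n\ge2$, then $n$ does not divide $j'$, so $|S_{j'}+C_{j'}|\le|S|\le2n-|S|$. If $n=1$, then $j'=1$ and $|S_1+C_1|=\eta-|S|\le2-|S|$. Since $b^{j-j'}<1$, both cases contradict \eqref{eq:sym}.

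\medskip\noindent\emph{Step 3: $R<1$.}
Here $b>1$. Let $j=im$ be the largest multiple of $m$ with $j<n$, and put $j'=n-j$. Then $S_{j'}=\overline{S_j}$ and $Q_j=Q_0$. Moreover, $j'<j$ unless $R=1/2$.

Suppose that $\epsilon=0$. Then \eqref{eq:tr2} gives $b^jQ_0=|S_{j'}|\le b^{j'}Q_0$, and for $R=1/2$ it gives $bQ_0=|S_1|\le1$. In both cases $Q_0=0$, contrary to \eqref{eq:nonzero}. Hence $\epsilon=1$, and we distinguish four cases.

\smallskip
\emph{Case $\nu>0$, $R\neq1/2$.} Here all $d_\omega\le1$ and $\eta>b^m$. By Lemma \ref{lem:sign},
\[
-S_j\ \ge\ m\eta^i-b^jQ_0\ >\ b^j(m-Q_0).
\]
If $m\ge2$, then $m$ does not divide $j'$, and we get the contradiction
\[
|S_j|=|S_{j'}|=b^{j'}\Big|\sum_\omega(1-d_\omega)\omega^{j'}\Big|\le b^{j'}(m-Q_0).
\]
If $m=1$, then $j'=1$ and $Q_0\le1$. Since $\eta>b>1$ and $j\geq2$, we have $-S_j\ge\eta^j-b^jQ_0>\eta-bQ_0=-S_1$. This contradicts $S_j=\overline{S_1}$.

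\smallskip
\emph{Case $\nu>0$, $R=1/2$.} The series $w=1/y_*$ satisfies
\[
Aw=-x+(B+x)w^2+2w\dot w .
\]
Write $w=\sum_{i\ge1}w_i(-x)^i$ and $w^2=\sum_{i\ge1}v_i(-x)^i$. Then $w_1=1/A$ and
\[
Aw_i=(B+i\nu)v_i+(i-2)v_{i-1},\qquad i\ge2 .
\]
So all $w_i$ are positive, and $Aw_i\ge i\nu w_1w_{i-1}$. The series diverges, and hence it is not algebraic.

\smallskip
In the two remaining cases $\nu\le0$, so no conjugate tends to zero at $0$, and $d=Q_0+k$. Counting at $\infty$ gives $d=|S|+ne$, where $ne$ is the number of conjugates of order $1/n$. Identity \eqref{eq:tr2} with index $m$ becomes
\begin{equation}\label{eq:count}
AS_m=B(d-n)+mn|\nu|/k .
\end{equation}

\emph{Case $\nu=0$.} The function $y$ is not constant, and it can vanish only above $\infty$. Hence $e\ge1$. Since $A<B$, \eqref{eq:count} forces $S=\emptyset$ and $e=1$. Thus $d=n$ and every $d_\omega$ equals $1$.

On its Riemann surface, $y$ now has a single zero, which is simple. So $x$ is a rational function of $y$. It has a pole of order $n$ at $y=0$, simple zeros at the points $b\omega$, and behaves like $-Ay^{m-n}$ at infinity. Therefore $x=(B-Ay^m)/y^n$, and \eqref{eq:logy} gives $n\dot y/y=x$. Differentiating, we get $\dot x=-x^2-RAxy^{m-n}$. This contradicts $\dot x=-x^2$.

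\smallskip
\emph{Case $\nu<0$.} Now \eqref{eq:count} gives $AS_m>B(d-n)$. This excludes $e\ge1$. It also excludes $|S|=n$, for then $S_m=0$. So $d=|S|<n$, and $y$ has no pole above an ordinary point. Its only pole is the simple one above $0$.

Thus $x$ is a rational function of $y$, whose poles are simple and lie in $S$. The right side of \eqref{eq:logy} is then a polynomial in $y$. By \eqref{eq:logder} it is bounded at $y=\infty$, so it is constant. The zero of $y$ can only lie above $\nu$, so this constant is $B+\nu$. It follows that
\[
x=\frac{Ay^m+\nu}{1-y^n},\qquad
\frac{x}{\nu-x}=-\frac{Ay^m+\nu}{y^m(A+\nu y^{n-m})}.
\]
The logarithmic derivatives of $x/(\nu-x)$ and of $y$ are the nonzero constants $\nu$ and $(B+\nu)/n$. Hence $x/(\nu-x)$ is a monomial in $y$. This forces $n=2m$ and $\nu=-A$. The monomial is then $1/y$, so $(B+\nu)/2=-\nu$. This is $(ii)$.

\medskip\noindent\emph{Step 4: $R=2$.}
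Here $C_1=-2$, so
\[
t_1=g-\epsilon x/A,\qquad g:=|S|-2\epsilon=bQ_1 .
\]
By \eqref{eq:nonzero}, $g\in\{1,-1,-2\}$. Since $b<1$ and $Q_1=d_1-d_{-1}$ is an integer, we have $|Q_1|\ge2$ and $b\le2/3$. In particular $d\geq2$, and two conjugates share a nonzero limit at $0$. By Lemma \ref{lem:local}$(c)$, $\nu<0$ and $2B/|\nu|\ge1/d$.

At $x=\nu$, write $f(Y)=-AY(Y-u)(Y-v)$. Then
\begin{equation}\label{eq:uv}
0<u+v=|\nu|/A\le2b^2d<d,\qquad (1-u)(1-v)=1-b^2>0 .
\end{equation}
At this point every conjugate tends to $0$, $u$ or $v$. Two distinct solutions with the same limit $z$ differ by a series of order $\sigma(z)=-f'(z)/\nu$, which must be real and positive. We have
\[
\sigma(0)=-\frac{uv}{u+v},\qquad \sigma(u)=\frac{u(v-u)}{u+v},\qquad \sigma(v)=\frac{v(u-v)}{u+v}.
\]
Since $0$ is itself a solution, a conjugate can tend to $0$ only if $uv<0$. Moreover, $u=v$ would give $d\le1$, so $u\neq v$. Let $d_u$ and $d_v$ count the conjugates tending to $u$ and to $v$. Evaluating $t_1$ at $\nu$ gives
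\begin{equation}\label{eq:nu}
(d_u-\epsilon)u+(d_v-\epsilon)v=g .
\end{equation}

Suppose that $uv<0$, say $v<0<u$. Then $|v|<u<1$ by \eqref{eq:uv}. Both $\sigma(u)$ and $\sigma(v)$ are negative, so $d_u,d_v\le1$. The left side of \eqref{eq:nu} then has modulus less than $1$, which is impossible. Hence $uv\ge0$ and $d=d_u+d_v$.

Suppose next that a limit is shared, say $d_v\ge2$. If $v$ were not real, then $u=\bar v$ and $\operatorname{Im}\sigma(v)=-\operatorname{Im}v\neq0$. So $v$ is real, and $\sigma(v)>0$ gives $0<v<u$. If $\epsilon=0$, then \eqref{eq:nu} gives $\sigma(v)<v\le1/d_v$, which is too small. If $\epsilon=1$, then $g<0$, so $d_u=0$ and $u=(d-1)v+|g|>1$. By \eqref{eq:uv} we get $v>1$, and then $u+v>d$, contrary to \eqref{eq:uv}.

Thus $d_u=d_v=1$ and $d=2$. Now \eqref{eq:nu} gives $\epsilon=0$ and $u+v=g=1$. Hence $\nu=-A$, $b=1/2$ and $y_1+y_2=1$. Finally, the relation $f(y_1)+f(y_2)=0$ gives $y_1y_2=3B/(2x+12B)$. This is $(i)$.
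\fproof

\subsection{Explicit Solutions}

We now prove that an explicit $r$ satisfies \eqref{eq:exc}.

\medskip
\dproof
Adjoining $x$ to every field of the tower, we may assume that $r$ lies in a tower of Picard--Vessiot extensions starting from $E_0=\C(x)$.

Let $R$ be rational. Then $y=r^{1/n}$ also lies in such a tower. By Theorem \ref{thm:KRS} and Lemma \ref{lem:riccati}, $y$ is algebraic over $\C(x)$. Since $x$ and $y$ are positive, Theorem \ref{thm:alg} leaves only \eqref{eq:exc}.

Now let $R$ be irrational, and put $z=r^R$. By \eqref{eq:sys},
\begin{equation}\label{eq:rz}
\dot z/z=R\,\dot r/r,\qquad \dot r/r=B+x-Az-xr .
\end{equation}
In particular, $z$ lies in the tower. For a derivation $\delta$, put $\ell(\delta)=\delta z/z-R\,\delta r/r$. We use two observations.
\begin{itemize}
\item If $\ell$ vanishes on all derivations over a subfield $F\supset\C$, then $r$ is algebraic over $F$. Otherwise, $z$ would be algebraic over $F(r)$ with $r\,dz/dr=Rz$, and its Puiseux expansion at $r=0$ would make $R$ rational.
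\item If $\delta$ commutes with $d/ds$, then $\ell(\delta)\in\C$. Indeed, its derivative is $\delta(\dot z/z-R\dot r/r)=0$.
\end{itemize}

If $r$ is algebraic over $\C(x)$, the first observation with $F=\C$ shows that $r$ is constant. As $x$ is not constant, \eqref{eq:sys} then gives $r=1$ and $A=B$, which is excluded.

So there is an $i$ such that $r$ is algebraic over $E_{i+1}$ but not over $E_i$. Let $F$ be the algebraic closure of $E_i$. Then $E=FE_{i+1}$ is a Picard--Vessiot extension of $F$ with a connected Galois group $G$. The Lie algebra of $G$ consists of $F$-derivations commuting with $d/ds$, and the Lie algebra of a closed subgroup spans the derivations over its fixed field; see \cite[Chapter 1]{vdPS}. These derivations extend uniquely to $E(r,z)$.

By the second observation, $\ell([\delta_1,\delta_2])=\delta_1\ell(\delta_2)-\delta_2\ell(\delta_1)=0$ on the Lie algebra of $G$. By the first, $r$ is algebraic over the fixed field of $[G,G]$. This field has a commutative Galois group over $F$, so it is a Liouvillian extension of $F$.

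Enlarging $F$ along a Liouvillian tower, we may therefore assume that $F$ is algebraically closed, that $r\notin F$, and that $r,z$ are algebraic over $F(g)$, where $\dot g\in F$ or $\dot g/g\in F$. Accordingly, $\delta=\partial/\partial g$ or $\delta=g\,\partial/\partial g$ commutes with $d/ds$. On the curve with function field $F(g,r,z)$, we obtain
\[
\frac{dz}{z}-R\frac{dr}{r}=\ell(\delta)\,dg\qquad\text{or}\qquad
\frac{dz}{z}-R\frac{dr}{r}=\ell(\delta)\,\frac{dg}{g}.
\]
Take residues. In the first case, $\ord z=R\ord r$ at every point. Then $r$ has no zeros, so $r\in F$, a contradiction.

In the second case, $\ord z-R\ord r=\ell(\delta)\ord g$ at every point. Since $R$ is irrational, there are rational numbers $e_1\ne0$ and $e_2$ such that $\ord r=e_1\ord g$ and $\ord z=e_2\ord g$ everywhere. Hence $\delta r=e_1r$ and $\delta z=e_2z$. Applying $\delta$ once and twice to the second equation in \eqref{eq:rz} gives
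\[
e_2Az+e_1xr=0,\qquad e_2^2Az+e_1^2xr=0 .
\]
So $e_1=e_2$ and $Az+xr=0$. This is impossible, since $x$, $r$ and $z$ are positive on the interval.
\fproof

\subsection{Implicit Solutions}

It remains to prove that an implicitly Liouvillian $r$ satisfies \eqref{eq:exc} when $R$ is rational.

\medskip
\dproof
We have $s=\int dx/(x(\nu-x))$ and $r=y^n$. So a nonzero Liouvillian function of $(x,y)$ vanishes along our solution. By Theorems \ref{thm:Singer} and \ref{thm:alg}, it suffices to exclude the integrating factor.

Suppose that it exists. Differentiating its defining equation with respect to $y$ gives a function $V\in K(Y)$ with
\begin{equation}\label{eq:V}
\dot V+(fV+f')'=0,
\end{equation}
where the dot acts only on the coefficients.

Suppose that $V$ has a pole of order $j$ at $Y=z\in K$, with leading coefficient $\gamma$. The two most singular terms of \eqref{eq:V} give
\[
\dot z=f(z),\qquad \dot\gamma/\gamma=(j-1)f'(z).
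\]
So a pole $z\ne0$ is one of the solutions in Theorem \ref{thm:alg}. In case $(i)$, we have $z=(1\pm\sqrt{-2})/2$ at $x=\nu$, so $f'(z)/\nu$ is not real there. In case $(ii)$, $f'(z)$ is unbounded at $0$. In both cases \eqref{eq:logder} forces $j=1$, and so $\gamma\in\C$.

Furthermore, $V$ vanishes at $Y=\infty$, for otherwise $(fV)'$ would dominate the other terms of \eqref{eq:V}. Hence
\[
V=\sum_z\frac{\gamma_z}{Y-z}+\sum_{j\ge0}v_jY^{-j-1},\qquad \gamma_z\in\C,\quad v_j\in K.
\]
The first sum runs over the solutions in Theorem \ref{thm:alg}, if there are any, and the second sum is finite.

Put $q_j=x^{j/n}v_j$. The polar part of \eqref{eq:V} at $Y=0$ reads
\[
n\dot q_j=j\big[(B+\nu)q_j-Ax^{-R}q_{j+m}-q_{j+n}\big].
\]
If $q_j$ is unbounded at $x=\infty$, then $\dot q_j$ has the order of $xq_j$. Downward induction on $j$ therefore shows that
\begin{equation}\label{eq:bdd}
q_j\ \text{ and }\ \dot q_j\ \text{ are bounded at }x=\infty,\qquad j\ge1 .
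\end{equation}

On the other hand, \eqref{eq:V} shows that $fV+f'$ is bounded at $Y=\infty$. So $V=-f'/f+O(Y^{-N-1})$, and the coefficient of $Y^{-k-1}$ gives
\[
v_k+\sum_z\gamma_zz^k=
\begin{cases}kx/A&\text{if }R>1,\\ kA/x&\text{if }R<1.\end{cases}
\]
If $R>1$, the sum is bounded at $x=\infty$. Then $v_k$ is unbounded, contrary to \eqref{eq:bdd}.

If $R<1$, the sum has at most one term, with $z\to-1$ at $x=\infty$. Since $v_k\to0$ by \eqref{eq:bdd}, its coefficient is zero. Then $q_k=kAx^{-R}$, so $\dot q_k\sim RkAx^{1-R}$ is unbounded. This again contradicts \eqref{eq:bdd}, and the proof of Theorem \ref{thm:ode} is complete.
\fproof

\section{Application: Power-Utility Maximisation with Default}

In this section, we return to the cash flow \eqref{eq:X}, with constants $\alpha,\rho\in\mathbb R$ and $-1<\mu<0$. A control is a predictable process $c\ge0$ with $\int_0^Tc_t\,dt<\infty$ a.s. For $R>0$ with $R\ne1$, we maximise
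\[
J(c)=E\Big[\int_0^TU(c_tX_t)\,dt+\theta\,U(X_T)\Big],\qquad U(z)=\frac{z^{1-R}}{1-R}.
\]
The weight is $\theta=\theta_0\mathbf 1_{\tau>T}+\theta_1\mathbf 1_{\tau\le T}$, with constants $\theta_0,\theta_1>0$. Put
\[
\nu=\frac{R-1}{R}\Big(\alpha-\frac{R\rho^2}{2}\Big),\qquad
A=\frac\lambda R(1+\mu)^{1-R},\qquad B=\frac\lambda R\big(1+(1-R)\mu\big).
\]
By Bernoulli's inequality, these constants satisfy Assumption \ref{ass}.

Let the functions $\pi_0$ and $\pi_1$ solve
\begin{equation}\label{eq:euler}
\dot\pi_1=\pi_1(\nu-\pi_1),\qquad
\dot\pi_0=\pi_0\big(\nu+B-\pi_0-A(\pi_0/\pi_1)^R\big),\qquad \pi_i(0)=\theta_i^{-1/R}.
\end{equation}
The first equation gives Merton's rate
\[
\pi_1(s)=\Big(\theta_1^{1/R}e^{-\nu s}+\int_0^se^{-\nu u}du\Big)^{-1}.
\]
Since $\dot\pi_0/\pi_0\le\nu+B$, the function $\pi_0$ is locally bounded, and then so is $\dot\pi_0/\pi_0$. Thus $\pi_0$ is positive and analytic on $[0,\infty)$.

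The next lemma is a standard verification. Its process $p$ plays the role of the adjoint process of \cite{BAD}.

\begin{lemma}\label{lem:ver}
The unique optimal control is $\hat c_t=\pi_{H_{t-}}(T-t)$, and the optimal value is $\pi_0(T)^{-R}\,U(X_0)$.
\end{lemma}

\dproof
Let $Z$ solve \eqref{eq:X} with $c=0$, so that $X_t=Z_te^{-\int_0^tc}$ for every control $c$. Let $\hat X$ correspond to $\hat c$, and put $p_t=(\pi_{H_t}(T-t)\hat X_t)^{-R}$. Then
\[
p_tZ_t=\pi_{H_t}(T-t)^{-R}\,Z_t^{1-R}\,e^{R\int_0^t\hat c}.
\]
By It\^o's formula, the relative drift of $pZ$ is $R(\dot\pi_1/\pi_1+\pi_1-\nu)$ after default. Before default, including the compensator of the jump, it is
\[
R\big(\dot\pi_0/\pi_0+\pi_0-\nu-B+A(\pi_0/\pi_1)^R\big).
\]
Both vanish by \eqref{eq:euler}. Since $pZ$ is dominated by a multiple of $\sup_{t\le T}e^{(1-R)\rho W_t}$, it is a martingale. Hence, for every control,
\[
E\Big[\int_0^Tp_tc_tX_t\,dt+p_TX_T\Big]
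=E\Big[p_TZ_T\Big(\int_0^Tc_te^{-\int_0^tc}dt+e^{-\int_0^Tc}\Big)\Big]=p_0X_0 .
\]
We have $p_t=U'(\hat c_t\hat X_t)$ for a.e.\ $t$, and $p_T=\theta U'(\hat X_T)$. So the concavity of $U$ gives $J(c)\le J(\hat c)=p_0X_0/(1-R)$. Equality requires $cX=\hat c\hat X$ a.e. This gives $e^{-\int_0^tc}=e^{-\int_0^t\hat c}$ for all $t$, and hence $c=\hat c$ a.e.
\fproof

\begin{theorem}\label{thm:main}
In the model of this section, suppose that $\theta_1^{-1/R}\ne\nu$. Then the optimal pre-default consumption rate $\pi_0$ is explicit if and only if
\begin{equation}\label{eq:market}
R=2,\qquad \mu=-\frac{\sqrt3}{2},\qquad \rho^2-\alpha=(4+2\sqrt3)\lambda,
\end{equation}
and, with $B=(2+\sqrt3)\lambda/4$,
\begin{equation}\label{eq:weights}
\Big(2\sqrt{\theta_1/\theta_0}-1\Big)^2\Big(1+6B\sqrt{\theta_1}\Big)=1 .
\end{equation}
In that case,
\[
\pi_0=\frac{\pi_1}{2}\Big(1\pm\sqrt{\frac{\pi_1}{\pi_1+6B}}\Big),
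\]
with the sign of $4\theta_1-\theta_0$. If $R$ is rational, the same conditions are necessary and sufficient for $\pi_0$ to be implicitly Liouvillian. They never hold when $\theta_0=\theta_1$.
\end{theorem}

\dproof
The functions $x=\pi_1$ and $r=\pi_0/\pi_1$ form a positive solution of \eqref{eq:sys}, and $x$ is not constant. Since $x$ is elementary, $\pi_0$ is explicit, or implicitly Liouvillian, exactly when $r$ is. So Theorem \ref{thm:ode} applies.

For $R=2$, we have $B/A=1-\mu^2$ and $\nu=(\alpha-\rho^2)/2$. Hence the parameter conditions in \eqref{eq:exc} are equivalent to \eqref{eq:market}. Under these conditions, both branches of the curve in \eqref{eq:exc} are solutions. Our solution therefore lies on the curve if and only if its initial point does, which is \eqref{eq:weights}. Finally, \eqref{eq:weights} implies $\theta_1<\theta_0$.
\fproof

By Lemma \ref{lem:ver}, the same conditions decide whether the optimal value is an explicit function of the horizon $T$.

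\begin{remark}
For $R=1$, the constants above become $\nu=0$ and $A=B=\lambda$. With a deterministic weight, \eqref{eq:euler} then gives $\pi_0=\pi_1=1/(\theta+s)$, which is the formula of \cite{BAD}.

For the weight left out of Theorem \ref{thm:main}, we have $\pi_1\equiv\nu$. The equation for $\pi_0$ then separates, so $\pi_0$ is implicitly Liouvillian. We do not classify when it is explicit in that case. Nor do we treat implicit formulas for irrational $R$.
\end{remark}

\end{document}
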